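# THE BICKEL-ROSENBLATT STATISTIC AND ITS WEIGHTED BOOTSTRAP FOR ROUNDED DATA

Claude

*Autonomous unpublished manuscript*

SUMMARY

How finely must data be recorded for the weighted bootstrap of the Bickel-Rosenblatt statistic to remain valid? We consider $d$-dimensional observations rounded to a lattice of mesh $\Delta$. The density is positive and twice continuously differentiable, the kernel is radially nonincreasing with compact support, and the weights have an exponential moment. The bandwidth $h=n^{-\delta}$ undersmooths and exceeds $\Delta$ by at least a power of $n$. We show that the bootstrap band of nominal level $1-\alpha$ has coverage $(1-\alpha)^{\Lambda_n}+o(1)$, where $\Lambda_n\ge1$ is an explicit functional of two lattice sums.

For a kernel that is smooth except for a jump at the edge of its support, the bootstrap is consistent if and only if $\Delta=o(\sqrt{h/(n\log n)})$ when $d=1$, and if and only if $\Delta=o(h(nh^d\log n)^{-1/4})$ when $d\ge5$. When $d=2$, finding the critical power of $n$ is equivalent to finding the exponent in the Gauss circle problem, taken uniformly over the centre. We also obtain sharp thresholds for a class of continuous kernels. Adding triangular noise to the rounded data gives consistency whenever $nh^d\Delta^4\log n\to0$.

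*Keywords and phrases:* Kernel density estimator, confidence band, weighted bootstrap, rounding, lattice points.

*AMS Classification:* 62G07, 62G09, 60G70, 11P21.

## 1 Introduction

Consider a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$. Given a kernel $K$, a bandwidth $h=h_n$, and random weights $\epsilon_1,\dots,\epsilon_n$ with average $\bar\epsilon$, put
$$f_n(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),\qquad f_{nn}(t)=\frac1{nh^d}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K\Big(\frac{t-X_i}h\Big).\tag{1.1}$$
With $I=[0,1]^d$, the Bickel-Rosenblatt statistic and its weighted bootstrap version are
$$M_n=\sup_{t\in I}\sqrt{\frac{nh^d}{f(t)}}\,|f_n(t)-f(t)|,\qquad M_{nn}=\sup_{t\in I}\sqrt{\frac{nh^d}{f_n(t)}}\,|f_{nn}(t)-f_n(t)|.$$
The Studentized versions $\widehat M_n$ and $\widehat M_{nn}$ have $f_n$ and $f_{nn}$, respectively, in the denominator. A statistic is set to $+\infty$ if its denominator is not positive throughout $I$. We use the following conditions.

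**Condition (K).** $K(x)=L(|x|)$, where $|x|$ is the Euclidean norm and $L:[0,\infty)\to[0,\infty)$ is nonincreasing and vanishes on $[1,\infty)$. Also, $\int K=1$.

**Condition (f).** On a neighbourhood of $I$, $f$ is positive and twice continuously differentiable.

**Condition (M).** The weights are i.i.d. and independent of the sample, with $E\epsilon_1=\mu$, $\operatorname{Var}\epsilon_1=1$ and $Ee^{s|\epsilon_1|}<\infty$ for some $s>0$.

**Condition (h).** $h=n^{-\delta}$, where $1/(d+4)<\delta<1/d$.

Let $\lambda=\int K^2$ and $\ell_n=\sqrt{2d\delta\log n}$. For a centering sequence $d_n$, write $Y_n=\ell_n(\lambda^{-1/2}M_n-d_n)$, and define $\widehat Y_n$, $Y_{nn}$ and $\widehat Y_{nn}$ in the same way. The next result is due to Bickel and Rosenblatt (1973) for the original statistics and to Mojirsheibani (2010) for their bootstrap versions.

**Theorem 1.** *Let $d=1$ and $1/5<\delta<1/2$. Under condition (M) and the regularity conditions on $K$ and $f$ in those papers, there is an explicit sequence $d_n$ for which the distribution functions of $Y_n$, $\widehat Y_n$, $Y_{nn}$ and $\widehat Y_{nn}$ all converge to $\exp(-2e^{-x})$.*

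The formula for $d_n$ has two cases, according to whether $K$ jumps at the edge of its support. The bootstrap spares the user this distinction, and the example in Mojirsheibani (2010) is a kernel with a jump, the truncated Gaussian. Recorded data, however, have finitely many digits. As $t$ moves, whole groups of tied observations then cross the edge of the kernel together. It is natural to ask how many digits Theorem 1 needs, and whether the bootstrap corrects for having too few.

We show that the limit of the bootstrap statistic is unaffected by rounding, while the original statistic is shifted by an amount that we compute. The edge of the kernel contributes only a $\log\log n$ term to $\ell_nd_n$, but it determines the power of $n$ at which rounding invalidates the band.

## 2 Main Results

Kernel estimators based on rounded or binned data have been studied by Hall (1982), Scott and Sheather (1985), Hall and Wand (1996), and Holmström (2000). That work concerns pointwise and mean square errors. In particular, it is known that rounding creates an oscillating bias whose size depends on the smoothness of the kernel. For exact data, Chernozhukov et al. (2014) justify multiplier bootstrap bands in great generality, and it is standard that a bias of order $o((nh^d\log n)^{-1/2})$ is harmless. We know of no earlier limit law, or necessary and sufficient condition, for the maximal deviation under rounding. As we shall see, mean square calculations can give the wrong power of $n$ for this problem.

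From now on, the estimators in (1.1) are computed from $\tilde X_1,\dots,\tilde X_n$, where $\tilde X_i$ is the point of $\Delta\mathbb Z^d$ nearest to $X_i$ and $\Delta=\Delta_n>0$. Put $m=h/\Delta$.

**Condition (R).** There is a $\nu>0$ such that $m\ge n^\nu$ for all large $n$.

Define the $\mathbb Z^d$-periodic functions
$$R_m(y)=\frac1{m^d}\sum_{j\in\mathbb Z^d}K\Big(\frac{y-j}m\Big)-1,\qquad S_m(y)=\frac1{m^d}\sum_{j\in\mathbb Z^d}\frac{y-j}m\,K\Big(\frac{y-j}m\Big).$$
With $N_n=\ell_n\sqrt{nh^d/\lambda}$, let
$$b_n(t,y)=N_n\,\frac{f(t)R_m(y)-h\nabla f(t)\cdot S_m(y)}{\sqrt{f(t)}},\qquad b_n^\pm(t)=\sup_y\{\pm b_n(t,y)\},$$
and
$$B_n=\sup_{t\in I,\,y}|b_n(t,y)|,\qquad \Lambda_n=\frac12\int_I\big(e^{b_n^+(t)}+e^{b_n^-(t)}\big)\,dt.$$
Both $R_m$ and $S_m$ have mean zero over a period, so $b_n^\pm\ge0$ and $\Lambda_n\ge1$. An integral of this form, for a slowly varying drift, occurs in the local power calculation of Bickel and Rosenblatt (1973). Here the drift oscillates rapidly, and only its upper and lower envelopes enter.

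Let $P^*$ denote probability given the data. We call the bootstrap *consistent* if $\sup_x|P^*\{M_{nn}\le x\}-P\{M_n\le x\}|\to0$ in probability.

**Theorem 2.** *Assume (K), (f), (M), (h) and (R). There is a sequence $d_n$, depending only on $K$, $d$ and $\delta$, such that for every real $x$,*
$$P^*\{Y_{nn}\le x\}\to\exp(-2e^{-x})\quad\text{in probability},\tag{2.1}$$
$$P\{Y_n\le x\}=\exp(-2\Lambda_ne^{-x})+o(1).\tag{2.2}$$
*If $0<\alpha<1$ and $c_n^*$ is the conditional $(1-\alpha)$-quantile of $M_{nn}$, then the coverage probability satisfies*
$$P\{M_n\le c_n^*\}=(1-\alpha)^{\Lambda_n}+o(1).\tag{2.3}$$
*The bootstrap is consistent if and only if $B_n\to0$, and the coverage tends to zero if and only if $B_n\to\infty$. All of this remains true if either or both statistics are Studentized.*

*Proof.* The letters $c$ and $C$ denote positive constants that may change from line to line. For $0<\rho\le1$, the function $\omega_\rho(x)=L((|x|-\rho)_+)-L(|x|+\rho)$ bounds the oscillation of $K$ on the ball of radius $\rho$ about $x$. Since the level sets of $K$ are balls of radius at most 1,
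$$\int\omega_\rho\le C\rho.\tag{2.4}$$

Let $Z$ be the centered stationary Gaussian field with covariance $r(s)=\lambda^{-1}\int K(x)K(x+s)\,dx$. We have $0\le r(s)<1$ for $s\ne0$, and $r(s)=0$ for $|s|\ge2$. By (2.4), $1-r(s)\le C|s|$, so we may take $Z$ continuous.

Call a sequence $g=(g_n^+,g_n^-)$ of pairs of functions on $I$ *regular* if the functions are uniformly bounded and uniformly Lipschitz. Put
$$\Gamma_n(g)=\exp\Big\{-\int_I\big(e^{-g_n^+}+e^{-g_n^-}\big)\Big\}.$$

**Lemma 2.1.** *There is a sequence $d_n\sim\ell_n$ such that, for every regular $g$,*
$$P\big\{\sigma Z(t/h)\le d_n+g_n^\sigma(t)/\ell_n\ \text{ for all }t\in I,\ \sigma=\pm\big\}=\Gamma_n(g)+o(1).$$

*Proof of Lemma 2.1.* We begin with a standard use of Gaussian concavity; see Lifshits (1995). For a nonempty compact set $A$, let $p_A(u)=P\{\max_AZ>u\}$. The Borell-TIS inequality gives $\log p_A(u)\sim-u^2/2$. By Ehrhard (1983), $\psi=\Phi^{-1}(1-p_A)$ is concave, where $\Phi$ is the standard normal distribution function. As $\psi(u)/u\to1$, the slopes of $\psi$ tend to 1. Thus $p_A$ is continuous for large $u$, and
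$$p_A(u+x/u)/p_A(u)\to e^{-x}\quad(u\to\infty),\ \text{ locally uniformly in }x.\tag{2.5}$$

For $j\in\mathbb Z^d$, let $W_j^\sigma=\max_{j+I}\sigma Z$. Call $i$ and $j$ adjacent if $|i-j|_\infty\le1$. If $i$ and $j$ are not adjacent, or if $\sigma\ne\sigma'$, then $\sigma Z(s)+\sigma'Z(s')$ has variance at most $4-c$ on $(i+I)\times(j+I)$. In these cases the Borell-TIS inequality gives, for large $u$,
$$P\{W_i^\sigma>u,\ W_j^{\sigma'}>u\}\le e^{-(1+c)u^2/2}.\tag{2.6}$$

Order $\mathbb Z^d$ lexicographically. Let $A$ be the union of the cubes $i+I$ with $i$ adjacent to 0 and preceding it, and put
$$q(u)=p_{A\cup I}(u)-p_A(u)=P\{W_0^+>u,\ \max\nolimits_AZ\le u\}.$$
Suppose that $W_0^+>u$, and consider the indices $j$ with $|j|_\infty\le2$ and $W_j^+>u$. If all of them are adjacent to 0, then the event defining $q$, translated to the first of them, occurs. Hence (2.6) gives $p_I\le3^dq+o(p_I)$. It follows that $q$, $p_I$, $p_A$ and $p_{A\cup I}$ all have the same order. Choose $d_n\to\infty$ with $q(d_n)=h^d$ for large $n$. Then $d_n\sim\ell_n$.

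Now use only the indices $j$ with $j+I\subset h^{-1}I$, and set $u_j^\sigma=d_n+g_n^\sigma(hj)/\ell_n$. Let $E_j^\sigma$ be the event that $W_j^\sigma>u_j^\sigma$ while $W_i^\sigma\le u_i^\sigma$ for all adjacent $i$ preceding $j$. None of these events occurs if and only if $W_j^\sigma\le u_j^\sigma$ for all $j$ and $\sigma$.

Each $E_j^\sigma$ has probability $O(h^d)$. Adjacent levels of the same sign differ by $O(h/\ell_n)$. Writing $P(E_j^\sigma)$ as a difference, as for $q$, and applying (2.5) to each term, we get
$$P(E_j^\sigma)=h^d\big(e^{-g_n^\sigma(hj)}+o(1)\big),$$
uniformly except for $O(h^{1-d})$ boundary indices. Two distinct events are either disjoint or, by (2.6), have an intersection of probability $o(h^d)$. Each event is independent of the family of events outside a neighbourhood of bounded size.

For such a family, Theorem 1 of Arratia et al. (1989) bounds $|P\{\text{none occurs}\}-\exp(-\sum P(E))|$ by the sum of $P(E)P(E')$ over neighbouring pairs plus the sum of $P(E\cap E')$ over distinct neighbouring pairs. Both sums are $o(1)$. Finally, the incomplete cubes at the boundary contribute $O(h)$, and we pass from $g_n^\sigma(hj)$ to $g_n^\sigma(t)$ by applying the result to $g\pm Ch$. This proves the lemma.

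Next, write $K_i(t)=K((t-\tilde X_i)/h)$ and
$$\xi_n(t)=\frac{\sum_i\{K_i(t)-EK_i(t)\}}{\sqrt{\lambda nh^df(t)}},\qquad \xi_n^*(t)=\frac{\sum_i(\epsilon_i-\mu)K_i(t)}{\sqrt{\lambda nh^df(t)}}.$$
Fix $0<\nu_0<\min(\nu,1-d\delta)$ and put $\eta=n^{-\nu_0}$. Divide $I$ into congruent closed cubes $Q_k$, with centres $t_k$ and side between $h\eta/2$ and $h\eta$. There are at most $n^C$ of them.

**Lemma 2.2.** *If $\xi$ is any of $\xi_n$, $\xi_n^*$ and $Z(\cdot/h)$, then*
$$\max_k\sup_{t\in Q_k}|\xi(t)-\xi(t_k)|=O_P(n^{-c}).\tag{2.7}$$
*For every regular $g$,*
$$P\big\{\sigma\xi_n(t_k)\le d_n+g_n^\sigma(t_k)/\ell_n\ \text{ for all }k,\sigma\big\}=\Gamma_n(g)+o(1),\tag{2.8}$$
*and the same holds with $P^*$, $\xi_n^*$ and $o_P(1)$.*

*Proof of Lemma 2.2.* Let $\Omega_i(t)=\omega_{\sqrt d\,\eta}((t-\tilde X_i)/h)$. Since $|\tilde X_i-X_i|\le\sqrt d\,h/m$, condition (f) and (2.4) give, uniformly in $t,t'\in I$,
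$$\begin{gathered}EK_i(t)\le Ch^d,\qquad E\Omega_i(t)\le Ch^d\eta,\\ h^{-d}EK_i(t)K_i(t')=\lambda\sqrt{f(t)f(t')}\;r\big((t-t')/h\big)+O(n^{-c}).\end{gathered}\tag{2.9}$$
Note that $nh^d\eta$ is a positive power of $n$. By Bernstein's inequality, with probability tending to one, (2.9) also holds at all the centres with sample averages in place of expectations. Fix such a sample.

For $t\in Q_k$ we have $\sum_i(K_i(t)-K_i(t_k))^2\le C\sum_i\Omega_i(t_k)\le Cnh^d\eta$. The vector $(\lfloor nK_i(t)\rfloor)_{i\le n}$ is determined by the signs of $O(n^2)$ functions of the form $|t-\tilde X_i|^2-\rho^2$. These functions are affine in $(t,|t|^2)$, so the vector takes at most $n^C$ values. In each $Q_k$, choose one representative point for each value taken there. Moving $t$ to its representative changes $\sum_i(\epsilon_i-\mu)K_i(t)$ by at most $n^{-1}\sum_i|\epsilon_i-\mu|=O_P(1)$. Bernstein's inequality for the weights and a union bound now give
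$$\max_k\sup_{t\in Q_k}\Big|\sum_i(\epsilon_i-\mu)\{K_i(t)-K_i(t_k)\}\Big|=O_P\big(\sqrt{nh^d\eta\log n}\big).$$

Random signs satisfy (M). By symmetrization (van der Vaart and Wellner (1996), Lemma 2.3.7), the same bound therefore holds for the centered sums of $K_i(t)-K_i(t_k)$, whose variances are $O(nh^d\eta)$. The factor $f^{-1/2}$ varies by $O(h)$ on each cube, and $\max_k(|\xi_n(t_k)|+|\xi_n^*(t_k)|)=O_P(\ell_n)$ by Bernstein's inequality. This proves (2.7) for $\xi_n$ and $\xi_n^*$. For $Z$, it follows from $1-r(s)\le C|s|$, Dudley's entropy bound and the Borell-TIS inequality.

To prove (2.8) we use two results on probabilities of rectangles in $\mathbb R^p$, $p\ge3$.

(a) (Chernozhukov et al. (2017), Proposition 2.1.) Let $V_1,\dots,V_n$ be independent centered vectors and let $H\ge1$. Suppose that $n^{-1}\sum_iEV_{ik}^2\ge1/2$, that $n^{-1}\sum_iE|V_{ik}|^{2+l}\le H^l$ for $l=1,2$, and that $Ee^{|V_{ik}|/H}\le2$, for all $i$ and $k$. Then the rectangle probabilities of $n^{-1/2}\sum_iV_i$ and of the centered normal vector with the same covariance differ by at most $C(H^2\log^7(pn)/n)^{1/6}$.

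(b) (Chernozhukov et al. (2022).) Suppose that two centered normal vectors have variances at least $1/2$ and covariances differing entrywise by at most $\rho$. Then their rectangle probabilities differ by at most $C\sqrt\rho\,\log p$.

By (2.9) and its sample version, these results apply to $(\xi_n(t_k))_k$, and conditionally to $(\xi_n^*(t_k))_k$, with $H=Ch^{-d/2}$ and $\rho=O(n^{-c})$. Both vectors may thus be replaced by $(Z(t_k/h))_k$. For that vector, (2.8) follows from Lemma 2.1 and (2.7). This proves the lemma.

We turn to the mean of $f_n$. For lattice points near $I$,
$$P\{\tilde X_1=\Delta j\}=\Delta^d\{f(\Delta j)+O(\Delta^2)\}.\tag{2.10}$$
Expanding $f(\Delta j)$ about $t$ gives, uniformly on $I$,
$$Ef_n(t)-f(t)=f(t)R_m(t/\Delta)-h\nabla f(t)\cdot S_m(t/\Delta)+O(h^2).\tag{2.11}$$
The functions $R_m$ and $S_m$ are errors of Riemann sums. With $\|\cdot\|$ denoting the supremum norm, (2.4) therefore gives
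$$\|R_m\|+\|S_m\|\le C/m.\tag{2.12}$$

Together with Lemma 2.2, this shows that $f_n/f=1+O_P(n^{-c})$ uniformly on $I$. As $\bar\epsilon-\mu=O_P(n^{-1/2})$, we also have, uniformly on $I$,
$$\sqrt{nh^d/(\lambda f)}\,(f_{nn}-f_n)=\xi_n^*+O_P(h^{d/2}),\qquad f_{nn}/f=1+O_P(n^{-c}).$$
Hence $Y_{nn}$ and $\widehat Y_{nn}$ both equal $\ell_n(\max_k|\xi_n^*(t_k)|-d_n)+o_P(1)$. By Markov's inequality, the remainder is also negligible under $P^*$, in probability. Lemma 2.2 with $g_n^\pm\equiv x$ now gives (2.1). Likewise $\widehat Y_n=(1+o_P(1))Y_n+o_P(1)$, so it remains to study $Y_n$.

Each function $b_n(\cdot,y)$ lies in the span of $\sqrt f$ and the components of $\nabla f/\sqrt f$. This is a fixed finite-dimensional space of Lipschitz functions on $I$. By equivalence of norms, $b_n(\cdot,y)$, and hence $b_n^\pm$, have Lipschitz constants at most $CB_n$. There are therefore a sign $\sigma_n$ and a cube $I_n\subset I$ of fixed side on which $b_n^{\sigma_n}\ge B_n/2$. In particular,
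$$1+c(e^{B_n/2}-1)\le\Lambda_n\le e^{B_n}.\tag{2.13}$$

For large $n$ the side of $Q_k$ exceeds $\Delta$, so $t/\Delta$ runs through a full period as $t$ runs through $Q_k$. Thus
$$\sup_{t\in Q_k}\sigma b_n(t,t/\Delta)=b_n^\sigma(t_k)+O(hB_n).$$
Condition (h) gives $N_nh^2\to0$. From (2.7) and (2.11) we conclude that
$$Y_n=\max_{k,\sigma}\big\{\ell_n(\sigma\xi_n(t_k)-d_n)+b_n^\sigma(t_k)\big\}+O(hB_n)+o_P(1).\tag{2.14}$$

To prove (2.2) we may pass to a subsequence along which $B_n$ is bounded or tends to infinity. In the first case, $g_n^\pm=x-b_n^\pm$ is regular and $\Gamma_n(g)=\exp(-2\Lambda_ne^{-x})$. So (2.2) follows from (2.8) and (2.14).

In the second case, let $T_n=\max_{t_k\in I_n}\ell_n(\sigma_n\xi_n(t_k)-d_n)$. Given $z>0$, choose a regular $g$ with values in $[-z,z]$ as follows: $g_n^{-\sigma_n}\equiv z$, while $g_n^{\sigma_n}$ equals $z$ outside $I_n$ and $-z$ on the concentric cube of half the side. Applying (2.8) to this $g$ and to the constant pair $(z,z)$ gives
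$$\limsup_nP\{T_n\le-z\}\le\exp(-ce^z)+2e^{-z}.$$
So $T_n$ is bounded below in probability. By (2.14), $Y_n\ge T_n+B_n/3+o_P(1)\to\infty$ in probability. By (2.13), both sides of (2.2) then tend to zero.

Finally, (2.1) shows that $\ell_n(\lambda^{-1/2}c_n^*-d_n)$ converges in probability to the root of $\exp(-2e^{-x})=1-\alpha$. With (2.2), this gives (2.3). The two equivalences follow from (2.1)-(2.3), (2.13) and Pólya's theorem. $\square$

To obtain explicit thresholds, say that $K$ has *edge exponent* $\gamma\ge0$ if
$$K(x)=G(|x|^2)(1-|x|^2)^\gamma\quad\text{for }|x|<1,\qquad G\in C^\infty[0,1],\quad J:=G(1)>0.$$
The uniform and truncated Gaussian kernels have $\gamma=0$, with a jump of size $J$. The Epanechnikov kernel has $\gamma=1$. Let $v_d$ be the volume of the unit ball, and define the lattice point errors
$$D(m,y)=\#\{j\in\mathbb Z^d:|j-y|<m\}-v_dm^d,\qquad D(m)=\sup_y|D(m,y)|.$$

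**Theorem 3.** *Assume the conditions of Theorem 2, and let $K$ have edge exponent $\gamma$. Consider the cases*

*(i) $\gamma=0$, $d=1$ and $\tau=1$;*

*(ii) $\gamma=0$, $d\ge5$ and $\tau=2$;*

*(iii) $\gamma>(d-1)/2$, and $\tau=\gamma+(d+1)/2$ is not an odd integer.*

*In each case the bootstrap is consistent if and only if*
$$\frac{\Delta}{h}\,(nh^d\log n)^{1/(2\tau)}\to0,$$
*and the coverage tends to zero if and only if this quantity tends to infinity. If $\gamma=0$ and $d=2$, the same two statements hold for the quantity $\sqrt{nh^2\log n}\;D(m)/m^2$.*

*Proof.* Since $R_m$ is even and $S_m$ is odd,
$$cN_n\|R_m\|\le B_n\le CN_n\|R_m\|+CN_nh\|S_m\|.$$
Suppose that
$$\|S_m\|^2\le C\|R_m\|.\tag{2.15}$$
Then $N_nh\|S_m\|\le C(N_nh^2)^{1/2}(N_n\|R_m\|)^{1/2}$, so $B_n$ tends to zero, or to infinity, exactly when $N_n\|R_m\|$ does. It is therefore enough to find the order of $\|R_m\|$ and to check (2.15). By (2.12), the latter holds whenever $\|R_m\|\ge cm^{-2}$.

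Let $\widehat K(\zeta)=\int K(x)e^{-2\pi i\zeta\cdot x}dx$ and $\kappa=\gamma+(d+1)/2$. The Fourier transform of $(1-|x|^2)_+^\gamma$ is a positive multiple of $|\zeta|^{-d/2-\gamma}\mathcal J_{d/2+\gamma}(2\pi|\zeta|)$, where $\mathcal J$ is the Bessel function. Expand $G$ about 1 to high order, so that the remainder yields a compactly supported function with many derivatives. The usual Bessel asymptotics then give, as $|\zeta|\to\infty$,
$$\widehat K(\zeta)=c_K|\zeta|^{-\kappa}\big\{\cos(2\pi|\zeta|-\pi\kappa/2)+O(|\zeta|^{-1})\big\},\qquad\nabla\widehat K(\zeta)=O(|\zeta|^{-\kappa}),\tag{2.16}$$
with $c_K>0$. At a nonzero frequency $k\in\mathbb Z^d$, the Fourier coefficient of $R_m$ is $\widehat K(mk)$, and that of $S_m$ is a constant multiple of $\nabla\widehat K(mk)$.

Unless $\kappa$ is an odd integer, $\cos(z-\pi\kappa/2)$ and $\cos(2z-\pi\kappa/2)$ have no common zero. Taking $|k|=1$ and $|k|=2$, as in Parnovski and Sobolev (2001), we obtain for all large $m$
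$$\|R_m\|\ge cm^{-\kappa}\qquad\text{if $\kappa$ is not an odd integer}.\tag{2.17}$$

*Case (iii).* Here $K$ is continuous and $\kappa>d$, so both Fourier series converge absolutely and $\|R_m\|+\|S_m\|\le Cm^{-\kappa}$. With (2.17), this gives $\|R_m\|\asymp m^{-\kappa}$ and (2.15).

*The case $\gamma=0$, $d\le2$.* The same upper bound applies to the continuous function $K-J\mathbf 1\{|x|<1\}$, whose transform is $O(|\zeta|^{-(d+3)/2})$. Hence
$$R_m(y)=Jm^{-d}D(m,y)+O(m^{-(d+3)/2}).\tag{2.18}$$
If $d=1$, then $D(m,\cdot)$ takes exactly the two values $\theta_n$ and $\theta_n-1$, where $\theta_n=\lceil2m\rceil-2m$. Thus $\|R_m\|\asymp m^{-1}$. If $d=2$, then (2.17) and (2.18) give $\|R_m\|\asymp m^{-2}D(m)\ge cm^{-3/2}$. In both cases (2.15) holds.

*Case (ii).* We show that $\|R_m\|\asymp m^{-2}$. For $d\ge5$, the lattice point error of a ball of radius $\rho$ is $O((1+\rho)^{d-2})$, uniformly in the centre; see Götze (2004). Now $K$ is a mixture of indicators of balls of radius at most 1, with a finite mixing measure. Therefore $\|R_m\|\le Cm^{-2}$.

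For the lower bound, choose $a\in\{1,3\}$ and $w\in\mathbb Z+a/4$ with $|w-m^2|\le1/4$. Let $y$ have its first $a$ coordinates equal to $1/2$ and the others equal to 0. Then $|j-y|^2\in\mathbb Z+a/4$ for all $j\in\mathbb Z^d$. Consider the shell $\Sigma=\{j:|j-y|^2=w\}$.

By Jacobi's theorem, an odd number $l$ has at least $8l$ representations as a sum of four squares. If $l\equiv a\pmod4$, exactly $a$ of the four squares are odd, and a quarter of the representations have these in the first $a$ places. Apply this to $l=4(w-j_5^2-\dots-j_d^2)$ for each choice of $j_5,\dots,j_d$ with $j_5^2+\dots+j_d^2\le w/2$. We find that $\#\Sigma\ge cm^{d-2}$.

Now move the centre from $y$ to $y'=y+U/(4m)$, with $U$ uniform on the unit sphere. Along the way, the squared distance to any $j$ with $|j-y|\le m+1$ changes by at most $1/2+o(1)$. A point $j\notin\Sigma$ has $\big||j-y|^2-m^2\big|\ge3/4$, so it stays on the same side of the sphere of radius $m$. By Taylor's formula and $EU=0$, its kernel value changes in expectation by $O(m^{-4})$.

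Each $j\in\Sigma$ changes side with probability at least $P\{U_1>2/3\}>0$, for large $m$. These changes are all outward if $w<m^2$ and all inward otherwise. A change of side alters the kernel value by $J+O(m^{-2})$ in absolute value, and without one the alteration is $O(m^{-2})$. Therefore
$$2\|R_m\|\ge|ER_m(y')-R_m(y)|\ge cm^{-d}\,\#\Sigma-Cm^{-4}\ge cm^{-2}.$$
This also gives (2.15). $\square$

**Remark 1.** By Parseval's identity and (2.16), the root mean squares of $R_m$ and $S_m$ are $O(m^{-\kappa})$; for the disc this calculation is due to Kendall (1948). In case (ii), consider the range $N_n^{2/(d+1)}\ll m\ll N_n^{1/2}$. There $b_n(t,\cdot)$ tends to zero in mean square, and yet the coverage tends to zero.

**Remark 2.** For $\gamma=0$ and $d=3,4$, the proof still gives $\|R_m\|\ge cm^{-2}$, by (2.17) and by the shell argument respectively. So consistency is equivalent to $N_n\|R_m\|\to0$, and the condition of case (ii) is necessary. We do not determine the order of $\|R_m\|$ in these two dimensions.

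In the plane, let $\vartheta=\limsup_{m\to\infty}\log D(m)/\log m$. The bounds $1/2\le\vartheta\le2/3$ are classical; see Huxley (2003) for the history and for improvements. The equality $\vartheta=1/2$ is Hardy's conjecture for the Gauss circle problem, in the stronger form that is uniform over the centre.

**Corollary 2.1.** *Let $d=2$, assume (K), (f), (M) and (h), and let $K$ have edge exponent 0. Let $\beta^*$ be the infimum of those $\beta>\delta$ for which the bootstrap is consistent for every sequence $\Delta_n\le n^{-\beta}$. Then*
$$\beta^*=\delta+\frac{1-2\delta}{2(2-\vartheta)}.$$
*In particular, $(1+\delta)/3\le\beta^*\le(3+2\delta)/8$, and $\beta^*=(1+\delta)/3$ if and only if $\vartheta=1/2$.*

*Proof.* We have $N_n=n^{(1-2\delta)/2+o(1)}$. If $\beta$ exceeds the displayed value, then $N_nD(m)/m^2\to0$ uniformly over $m\ge n^{\beta-\delta}$, and Theorem 3 gives consistency. If $\beta>\delta$ is smaller than that value, take a rapidly increasing sequence $m_k$ with $D(m_k)=m_k^{\vartheta+o(1)}$. Put $n_k=\lfloor m_k^{1/(\beta-\delta)}\rfloor$ and $\Delta_{n_k}=h_{n_k}/m_k\le n_k^{-\beta}$. Then $N_{n_k}D(m_k)/m_k^2\to\infty$, so consistency fails. $\square$

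When $\Delta$ is known, there is a simple remedy. It borrows the triangular dither used in signal quantization (see Gray and Stockham (1993)), here added after the rounding.

**Theorem 4.** *Assume (K), (f), (M), (h) and $nh^d\Delta^4\log n\to0$. Compute the estimators from $\tilde X_i+\Delta(U_i+U_i')$, where the $U_i$ and $U_i'$ are uniform on $[-1/2,1/2]^d$ and independent of each other, of the sample and of the weights. Then (2.1)-(2.3) hold with $\Lambda_n$ replaced by 1, and the bootstrap is consistent, with or without Studentization.*

Condition (R) is not needed here, and every sequence $\Delta=O(h)$ is allowed.

*Proof.* The density of the new observations is the multilinear interpolant of the values $\Delta^{-d}P\{\tilde X_1=\Delta j\}$. By (2.10), it equals $f+O(\Delta^2)$ near $I$. The hypothesis implies $\Delta=O(n^{-c})$, so (2.9) holds for any $0<\nu_0<1-d\delta$. This was the only property of the sampling distribution used in Lemma 2.2. In place of (2.11) we have $Ef_n-f=O(h^2+\Delta^2)=o(1/N_n)$. The proof of Theorem 2 now applies with $b_n=0$. $\square$

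The last proof also covers exact data. Hence, when Theorem 1 applies as well, its centering agrees with ours up to $o(1/\ell_n)$. By (2.2), the classical asymptotic band then loses the same coverage under rounding as the bootstrap band.

### 2.1 Numerical Examples

Let $d=1$ and $\gamma=0$, and suppose that $a_n=JN_n\Delta/h$ is bounded. By (2.12) and (2.18),
$$\Lambda_n=\frac12\int_0^1\Big(e^{a_n\theta_n\sqrt{f(t)}}+e^{a_n(1-\theta_n)\sqrt{f(t)}}\Big)dt+o(1),\qquad\theta_n=\Big\lceil\frac{2h}\Delta\Big\rceil-\frac{2h}\Delta.$$
At the threshold, the coverage thus depends on the fractional part of $2h/\Delta$. The table gives the limit in (2.3) for a nominal 95% band when $f=1/4$ near $[0,1]$, $a_n\to a$ and $\theta_n\to\theta$. The entries are values of the limit formula, not simulation results.

| | $a=0$ | $a=2$ | $a=4$ | $a=8$ | $a=12$ |
|---|---|---|---|---|---|
| $\theta=0$ | 0.950 | 0.909 | 0.806 | 0.240 | 0.000 |
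| $\theta=1/2$ | 0.950 | 0.919 | 0.870 | 0.685 | 0.357 |

For the uniform kernel, $a_n=(\Delta/h)\sqrt{nh\log(1/h)}$. With $n=10^4$, $h=0.1$ and data recorded to two decimals, this is already about 4.8. By contrast, the Gaussian kernel truncated at five standard deviations, used by Mojirsheibani (2010), has $J\approx7\times10^{-6}$ after rescaling to $[-1,1]$. It has the same asymptotic threshold, but its jump makes $a_n$ appreciable only for very large samples.
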